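# Instance Space of the Number Partitioning Problem with Prescribed Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent, uniformly random partitions of $N$ items, each with cardinality difference exactly $d$, can be perfect for a single instance with positive real entries. For $1\le d=o(\sqrt N)$ this capacity is $N-(2+o(1))d^2\log(N/d^2)$, and for fixed $d$ its fluctuations are Gaussian, of order $\sqrt{\log N}$. For $d\sim\delta\sqrt N$ it is asymptotic to $\alpha(\delta)N$, where $\alpha$ is the replica capacity of Ferreira and Fontanari continued to $m^2=\delta^2-1>-1$. This function satisfies $\alpha(\delta)+\alpha(1/\delta)=1$. We also obtain the capacity for $d\gg\sqrt N$ with $d/N$ bounded away from $1$. Together these results show that the continued formula is asymptotically exact for all $1\le d=o(N)$.

## I. Introduction

The statistical mechanics of an optimization problem usually starts from a random instance and examines its configurations. Ferreira and Fontanari [1], following Gardner [2], exchanged the two roles for number partitioning. An instance is a vector $a\in(0,\infty)^N$, a partition is a vector $s\in\{\pm1\}^N$, and the partition is perfect if $s\cdot a=0$. They drew $\alpha N$ partitions with independent entries of mean $m/\sqrt N$. The replica method gave them the value $\alpha_c(m)$ up to which some instance makes all of these partitions perfect. In particular $\alpha_c(0)=1/2$, the classical threshold of Wendel and Cover [3].

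The partitions with $m=0$ are called balanced in [1], but their two cardinalities typically differ by about $\sqrt N$. If they were exactly balanced, the constant instance would make any number of them perfect. We ask what lies between these two cases. What is the capacity when the cardinality difference is prescribed, and in particular when it equals $1$?

Let $d=d_N\ge1$ have the parity of $N$, and let $s^1,s^2,\dots$ be independent and uniform on $\{s\in\{\pm1\}^N:\sum_js_j=d\}$. Call $P$ *feasible* if some instance makes $s^1,\dots,s^P$ perfect. The capacity $P_c$ is the largest feasible $P$. For an instance of mean one, put $Q=N^{-1}\sum_ja_j^2$.

Write $Dz$ for the standard Gaussian measure and $\psi(\Delta)=\int Dz\,(z-\Delta)_+$. For $\delta>0$ define
$$
\alpha(\delta)=\int_\Delta^\infty Dz,\qquad\text{where}\qquad \delta^2=\frac{\psi(-\Delta)}{\psi(\Delta)}=1+\frac{\Delta}{\psi(\Delta)} .\tag{1}
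$$
The ratio increases from $0$ to $\infty$, so it determines $\Delta$. The equations of [1] read $\alpha_c(m)=\alpha(\sqrt{1+m^2})$, and thus cover only $\delta\ge1$. Changing the sign of $\Delta$, and using Gaussian tail asymptotics, gives
$$
\alpha(\delta)+\alpha(1/\delta)=1,\qquad \alpha(\delta)\sim2\delta^{-2}\log\delta^2\quad(\delta\to\infty).\tag{2}
$$

**Theorem 1.** Let $L=|\log(d^2/N)|$. The following limits hold in probability as $N\to\infty$.

(a) If $1\le d=o(\sqrt N)$, then
$$\frac{N-P_c}{2d^2L}\to1 .$$
Moreover $2L(Q-1)\to1$, uniformly over the instances of mean one that make the first $P_c$ partitions perfect.

(b) If $d/\sqrt N\to\delta\in(0,\infty)$, then $P_c/N\to\alpha(\delta)$.

(c) If $d/\sqrt N\to\infty$ and $\limsup d/N<1$, then $P_cI/L\to1$, where $I=-\frac12\log(1-d^2/N^2)$.

**Theorem 2.** For fixed $d\ge1$,
$$
\frac{N-P_c-2d^2\log N}{2d\sqrt{\log N}}
$$
converges in distribution to a standard Gaussian variable.

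By Eq. (2) and Theorem 1, $N\alpha(d/\sqrt N)$ gives the leading order of both $P_c$ and $N-P_c$ whenever $1\le d=o(N)$. For $d=1$, linear algebra allows about $N$ perfect partitions, and positivity of the entries costs only $2\log N$ of them.

For sign matrices with independent entries, the Wendel threshold is treated in [4]. The Gaussian counterpart of our problem concerns a random subspace meeting an equiangular cone. Kabluchko and Zaporozhets [5] give exact formulas for these cones, and their Proposition 2.2 on polar cones is the geometric reason for the symmetry in Eq. (2). Gaussian thresholds for general cones are located in [6], and factors of the form $2\log$ occur at the edge of the Gaussian phase diagrams of [7]. Oymak and Tropp [8] transfer conic thresholds to independent signs with an error $o(N)$. We deduce part (b) from their theorem, and the same argument proves the formula of [1]. Part (c) adapts the half-space depth method of [9].

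The main contributions are part (a) and Theorem 2. There the whole effect is $o(N)$, so it is invisible to [8]. The matrix is almost square, its kernel may have dimension of order $\log N$, and the entries of each row are dependent. The work on fixed row sums that we know of concerns eigenvalues and singular values [10]. For independent entries, Nguyen and Vu [11] bound the largest coordinate of a normal vector up to a constant factor. We need the sharp constant, and we need it for all kernel vectors at once. The device of first exposing most rows, and then applying a central limit theorem in the remaining subspace, comes from Tao and Vu [12].

In Sec. II we follow the least-norm solution as partitions are added. In Sec. III we show that every solution with too large a variance has a negative entry. Sec. IV proves part (a) and Theorem 2, Sec. V proves parts (b) and (c), and Sec. VI contains concluding remarks.

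## II. Least-norm approach

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, $\bar a$ for the mean of the entries of $a$, and "whp" for probability tending to one. Constants $c,C>0$ may depend on fixed parameters. Let $S$ be the matrix with rows $s^1,\dots,s^P$. By Stiemke's alternative, $P$ is infeasible exactly when some $w=S^{\mathsf T}y$ is nonnegative and nonzero.

### A. A single partition

For a random partition $s$ and vectors $b,b'\perp\mathbf 1$,
$$
\mathbb E\,s\cdot b=0,\qquad \mathbb E\,(s\cdot b)(s\cdot b')=v\,b\cdot b',\qquad v=\frac{N^2-d^2}{N(N-1)} .\tag{3}
$$
Every convex $1$-Lipschitz function $f$ satisfies $\mathbb P(|f(s)-\mathbb Ef(s)|\ge t)\le2e^{-ct^2}$ [13, Theorem 3.1]. In particular $s\cdot b/\|b\|$ is subgaussian.

Suppose now that $d=O(\sqrt N)$, so that $v=1+O(1/N)$. If $\Pi$ projects onto a $\nu$-dimensional subspace of $\mathbf 1^\perp$, concentration of $\|\Pi s\|$ shows that $\Gamma=\|\Pi s\|^2$ satisfies
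$$
\mathbb P(|\Gamma/\nu-1|>\nu^{-1/3})\le Ce^{-c\nu^{1/3}},\qquad \mathbb E(\Gamma/\nu-1)^2\le C/\nu.\tag{4}
$$

We can generate $s$ from a vector $\phi$ of independent fair signs with sum $\sigma$, by flipping $|d-\sigma|/2$ uniformly chosen entries of the appropriate sign. Then
$$
s=\phi+\frac{d-\sigma}{N}\mathbf 1+r,\qquad r\perp\mathbf 1,\qquad\|r\|^2\le2|d-\sigma|,\tag{5}
$$
and $r$ is exchangeable given $\sigma$. For a unit vector $b\perp\mathbf 1$ it follows that $s\cdot b=\phi\cdot b+r\cdot b$, with $\mathbb E(r\cdot b)^2=O(N^{-1/2})$. As a difference of subgaussian variables, $r\cdot b$ has bounded moments, so also $\mathbb E(r\cdot b)^4=o(1)$.

### B. Adding partitions one at a time

In this subsection and in Secs. III and IV we assume $d=o(\sqrt N)$. We index time by dimension. After $N-1-\nu$ rows, let $E_\nu$ be the subspace of $\mathbf 1^\perp$ orthogonal to these rows, and let $\Pi_\nu$ project onto it. Let $x_\nu$ be the shortest vector in $\mathbf 1^\perp$ with $s^l\cdot x_\nu=-d$ for all these rows. The real solutions of mean one are
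$$a=\mathbf 1+x_\nu+z,\qquad z\in E_\nu,$$
and $x_\nu\perp E_\nu$. We start from $x_{N-1}=0$.

If $s$ is the next row, put $\Gamma_\nu=\|\Pi_\nu s\|^2$ and $\zeta_\nu=d+s\cdot x_\nu$. Then
$$
x_{\nu-1}=x_\nu-\frac{\zeta_\nu}{\Gamma_\nu}\Pi_\nu s,\qquad
\Pi_{\nu-1}=\Pi_\nu-\frac{\Pi_\nu ss^{\mathsf T}\Pi_\nu}{\Gamma_\nu}.\tag{6}
$$
Let $\mathcal D_n$ be the event that $|\Gamma_\nu/\nu-1|\le\nu^{-1/3}$ for all $\nu>n$. By Eq. (4), it holds whp if $n\to\infty$. On this event all the objects above are well defined down to $\nu=n$, and we stop our processes if the condition fails. Finally put $\Lambda_\nu=d^2+\|x_\nu\|^2$.

**Lemma 1.** Let $n\to\infty$, let $n^{-1/3}\le\varepsilon\le c$, and fix $b\perp\mathbf 1$. On $\mathcal D_n$, outside an event of probability $Ce^{-c\varepsilon^2n}$,
$$
\|\Pi_\nu b\|^2=e^{O(\varepsilon)}\frac\nu N\|b\|^2,\qquad \Lambda_\nu=e^{O(\varepsilon)}\frac{d^2N}{\nu}\qquad(n\le\nu<N).\tag{7}
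$$

*Proof.* By Eq. (6), one step multiplies the first quantity by $1-\xi_\nu^2/\Gamma_\nu$, where $\xi_\nu=s\cdot\Pi_\nu b/\|\Pi_\nu b\|$. It multiplies the second by $1+\xi_\nu^2/\Gamma_\nu$, where $\xi_\nu=\zeta_\nu/\sqrt{\Lambda_\nu}$. In both cases $\xi_\nu$ is conditionally subgaussian, with second moment $1+O(1/N)$.

Except with probability $\sum_{\nu>n}Ce^{-c\varepsilon\sqrt{\nu n}}\le Ce^{-c'\varepsilon^2n}$, we have $\xi_\nu^2\le\varepsilon\sqrt{\nu n}$ for all $\nu>n$. Then, on $\mathcal D_n$,
$$
\log\Big(1\mp\frac{\xi_\nu^2}{\Gamma_\nu}\Big)=\mp\frac{\xi_\nu^2}{\nu}+O\Big(\varepsilon\frac{n^{1/3}\xi_\nu^2}{\nu^{4/3}}\Big).
$$
Apply Bernstein's maximal inequality for martingales, noting that $\sum_{\nu>n}\nu^{-2}\le1/n$. Except with probability $Ce^{-c\varepsilon^2n}$, it gives $\sum_{\nu'>\nu}\xi_{\nu'}^2/\nu'=\log(N/\nu)+O(\varepsilon)$ for all $\nu\ge n$, and also $\sum_{\nu>n}n^{1/3}\xi_\nu^2/\nu^{4/3}=O(1)$. Summing the logarithms proves the claim. ∎

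For $n\gg\log N$, take $\varepsilon=C\max(n^{-1/3},\sqrt{\log N/n})$. Let $\mathcal G_n$ be the event that $\mathcal D_n$ holds and that Eq. (7) holds for the $N$ centered coordinate vectors. This event holds whp, and on it $(\Pi_\nu)_{jj}=e^{O(\varepsilon)}\nu/N$.

**Lemma 2.** Suppose $n\gg\log N$ and $d/\sqrt n\ll t\ll d$. Uniformly in $j$,
$$
\mathbb P(\mathcal G_n,\ |x_n(j)|\ge t)\le2e^{-(1-o(1))t^2n/2d^2},
$$
$$
\mathbb E\big[1_{\mathcal G_n}(|x_n(j)|-t)_+^2\big]\le2\Big(\frac{d^2}{tn}\Big)^2e^{-(1-o(1))t^2n/2d^2}.
$$

*Proof.* Define $X_\nu=\zeta_\nu(\Pi_\nu s)_j/\Gamma_\nu$ if the conditions of $\mathcal G_n$ have held so far and $|\Gamma_\nu/\nu-1|\le\nu^{-1/3}$. Otherwise put $X_\nu=0$. On $\mathcal G_n$ we have $x_n(j)=-\sum_{\nu>n}X_\nu$.

Condition on a past in which these conditions hold. Then
$$
X_\nu=\frac{\kappa}{\nu}\,\xi\xi'\rho,\qquad \xi=\frac{\zeta_\nu}{\sqrt{\Lambda_\nu}},\qquad \xi'=\frac{(\Pi_\nu s)_j}{\sqrt{(\Pi_\nu)_{jj}}} .
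$$
Here $\kappa=(1+o(1))d$ is determined by the past, and $\rho$ is $\nu/\Gamma_\nu$ or $0$. We have $0\le\rho\le1+o(1)$, and Eq. (4) gives $\mathbb E(\rho-1)^2\le C/\nu$.

The product $\xi\xi'$ is subexponential. Its mean is zero, by Eq. (3) and $x_\nu\perp E_\nu$. Hence $|\mathbb EX_\nu|\le Cd\nu^{-3/2}$. For orthogonal vectors $x,b$, fair signs satisfy
$$
\mathbb E(d+\phi\cdot x)^2(\phi\cdot b)^2=(d^2+\|x\|^2)\|b\|^2-2\sum_ix_i^2b_i^2 .
$$
The coupling (5) therefore gives $\mathbb E(\xi\xi')^2\le1+o(1)$.

Take $\lambda=tn/d^2$, so that $\lambda d/\nu=o(1)$. A second-order expansion yields
$$
\mathbb Ee^{\pm\lambda X_\nu}\le\exp\Big(C\lambda d\nu^{-3/2}+(1+o(1))\frac{\lambda^2d^2}{2\nu^2}\Big).
$$
Multiply these conditional bounds over $\nu>n$. Since $\lambda d/\sqrt n=o(\lambda t)$, we obtain
$$\mathbb E[1_{\mathcal G_n}e^{\lambda(\pm x_n(j)-t)}]\le e^{-(1-o(1))\lambda t/2}.$$
Both claims follow, the second from $y_+^2\le\lambda^{-2}e^{\lambda y}$. ∎

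### C. Sparse vectors

The next lemma is the usual restricted isometry argument [14].

**Lemma 3.** Let $B$ be a random matrix with $N$ columns and let $\mathcal D$ be an event that holds whp. Let $\kappa\to\infty$. Suppose every fixed unit vector $b$ with at most $h$ nonzero entries satisfies
$$\mathbb P(\mathcal D,\ |\|Bb\|^2-1|>1/4)\le Ce^{-c\kappa}.$$
If $h\log(eN/h)\le c'\kappa$ with $c'$ small enough, then whp every $w\in\ker B$ has $\|w\|_1\ge\sqrt h\,\|w\|/3$.

*Proof.* Take a union bound over $1/4$-nets, with $9^h$ points for each support. Whp $\frac12\le\|Bb\|^2\le2$ for all $h$-sparse unit vectors. Split $w$ into blocks of $h$ entries, in decreasing order of modulus. The norms of the blocks after the first sum to at most $\|w\|_1/\sqrt h$. Hence $\sqrt2\,\|Bw\|\ge\|w\|-3\|w\|_1/\sqrt h$. ∎

## III. Negative entries

### A. Typical directions

**Lemma 4.** Suppose $\log^{10}N\le n=o(N)$. Put $\ell=\log(N/n)$ and $t=\sqrt{2\ell-4\log\ell}$. Whp the unit sphere of $E_n$ has a closed subset $\mathcal T$, of normalized measure at least $1/N$, with the following property. Every unit vector $z\in E_n$ has at least $n$ entries not exceeding
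$$-\big(1-C\operatorname{dist}(z,\mathcal T)\big)\,t/\sqrt N .$$

*Proof.* Let $\mathcal T$ consist of the unit vectors having at least $2n$ entries $\le-t/\sqrt N$. On $\mathcal G_n$, each entry of a uniform unit vector of $E_n$ is distributed as $(1+O(n^{-1/3}))Z/\sqrt N$, where $Z$ has density proportional to $(1-y^2/n)^{(n-3)/2}$. Since $t^2=o(n^{1/3})$, the expected number of such entries is at least
$$cNe^{-t^2/2}/t\ge c'n\ell^{3/2}\ge4n .$$
The number never exceeds $N$, so $\mathcal T$ has measure at least $2n/N$.

Next apply Lemma 1 at dimension $n'=\lceil Cn\ell\rceil=o(N)$, with constant $\varepsilon$, to the centered indicators of all sets $J$ of size $n$. There are at most $e^{n(\ell+1)}$ such sets. For large $C$, whp
$$
\|\Pi_n\mathbf 1_J\|\le\|\Pi_{n'}\mathbf 1_J\|\le C'n\sqrt{\ell/N}\qquad\text{for all these }J.
$$
Consequently any $h\in E_n$ has fewer than $n$ entries larger than $C'\|h\|\sqrt{\ell/N}$. Apply this to the difference between $z$ and a nearest point of $\mathcal T$. ∎

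### B. The remaining partitions

We now show that further rows leave only directions close to $\mathcal T$.

**Lemma 5.** Let $E\subset\mathbf 1^\perp$ be a deterministic subspace of dimension $n\to\infty$, whose projection has diagonal entries uniformly $o(1)$. Let $\mathcal T$ be a subset of its unit sphere of measure $e^{-o(n)}$. Let $Y$ be the restriction to $E$ of $p$ independent random partitions, where $0\le n-p=o(n)$. Fix $\eta\in(0,1)$ and a sequence $\omega=o(n)$. Whp every unit vector $z\in E$ with $\|Yz\|^2\le\omega$ lies within $\eta$ of $\mathcal T$.

*Proof.* Fix a small $\tau\le\eta/4$ and put $\beta^2=\tau^4/2$. Consider the partition function
$$
\mathcal Z=\int_{\mathcal B}e^{-\|Yu\|^2/2\beta^2}\,du,\qquad
\mathcal B=\{u\in E:\ |\|u\|-1|\le\tau,\ \operatorname{dist}(u/\|u\|,\mathcal T)\ge\eta/2\}.
$$

*Upper bound.* By concentration on the sphere, the directions in $\mathcal B$ have measure at most $Ce^{-c\eta^2n}$. Vectors of $\mathcal B$ have entries uniformly $o(1)$. Thus Eq. (5) and the central limit theorem give $\mathbb Ee^{-(s\cdot u)^2/2\beta^2}\le\beta/(1-\tau)+o(1)$, uniformly on $\mathcal B$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so
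$$
\mathbb E\mathcal Z\le(2\pi e\beta^2/n)^{n/2}e^{-c\eta^2n+3\tau n+o(n)}.\tag{8}
$$

*A determinant.* By Eq. (3), the Gram determinant of $i$ rows of $Y$ has mean $v^in!/(n-i)!$. Expanding in principal minors, with $j=n-i$ and $\binom pi\le n^j/j!$, gives
$$
\mathbb E\det(Y^{\mathsf T}Y+\tau^2nI)\le Cn!\sum_{j\ge0}\frac{(\tau n)^{2j}}{j!^2}\le Cn!\,e^{2\tau n}.
$$
So whp this determinant is at most $(n/e)^ne^{2\tau n+o(n)}$.

*Lower bound.* Suppose a unit vector $z$ violates the conclusion. Then $\mathcal B$ contains the ball of radius $\tau$ around $z$. Pairing $h$ with $-h$, we find
$$
\mathcal Z\ge e^{-\omega/2\beta^2}\int_{\|h\|\le\tau}e^{-(\|Yh\|^2+\tau^2n\|h\|^2)/2\beta^2}\,dh .
$$
The Gaussian weight in this integral has mean square norm at most $\beta^2/\tau^2=\tau^2/2$, so the ball carries at least half of its mass. With the determinant bound, this yields
$$
\mathcal Z\ge(2\pi e\beta^2/n)^{n/2}e^{-\tau n-o(n)} .
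$$
Choose $4\tau<c\eta^2$. By Eq. (8) and Markov's inequality, this event has probability $o(1)$. ∎

**Proposition 6.** Suppose $cd^2L\le k\le Cd^2L$, and fix $\varepsilon\in(0,1)$. Whp every positive instance of mean one that makes the first $N-1-k$ partitions perfect satisfies
$$
(1-\varepsilon)\frac{d^2}{k}\le Q-1\le\frac{1+\varepsilon}{2L}.\tag{9}
$$

*Proof.* We have $N(Q-1)=\|a-\mathbf 1\|^2\ge\|x_k\|^2$. Since $k\to\infty$ and $k=o(N)$, Lemma 1 gives the lower bound.

For the upper bound put $n=\lceil k(N/k)^{\varepsilon/4}\rceil$. Then $k=o(n)$, $N^{\varepsilon/4}\le n=o(N)$, and $\log(N/n)\sim(1-\varepsilon/4)L$. Expose the first $N-1-n$ rows and write $a=\mathbf 1+x_n+z$. The other $n-k$ equations read $Yz=u$, where $u$ has entries $-d-s\cdot x_n$. On $\mathcal G_n$ the conditional mean of $\|u\|^2$ is $O(d^2N)$. Hence $\|u\|^2\le\sqrt{n/k}\,d^2N$ whp.

Suppose the upper bound fails for $a$. Since $\|x_n\|^2=o(N/L)$, we have $\|z\|^2\ge(1+\varepsilon-o(1))N/2L$. Therefore
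$$\|Yz\|^2/\|z\|^2=O(\sqrt{nk})=o(n).$$
Apply Lemma 5, conditionally on the exposed rows, to the set $\mathcal T$ of Lemma 4. For any fixed small $\eta$, at least $n$ entries of $z$ are at most
$$
-(1-C\eta-o(1))\sqrt{(1+\varepsilon)(1-\varepsilon/4)} .
$$
This is below $-1-\eta$ when $\eta$ is small enough.

Finally use Lemma 2 with $t=(d^2/n)^{1/4}=o(1)$. Since $\sqrt n/d\gg L$, the expected number of entries of $x_n$ above $t$, on $\mathcal G_n$, is at most $2Ne^{-c\sqrt n/d}\le d^2=o(n)$. Whp there are fewer than $n$ of them. Thus $a$ has a negative entry, a contradiction. ∎

## IV. Nearly balanced partitions

### A. Growing imbalance

Suppose $d\to\infty$, and put $k=\lceil2(1+\varepsilon)d^2L\rceil$. We show that $N-1-k$ is feasible whp.

Here $k\gg\log N$. Choose $t=1-\eta$ with $\eta\in(0,1)$ and $t^2(1+\varepsilon)>1$. Lemma 2 applies because $d\to\infty$, and it gives
$$
\mathbb E\Big[1_{\mathcal G_k}\sum_j(|x_k(j)|-t)_+^2\Big]=o(Ne^{-L})=o(d^2).
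$$
Suppose $w=S^{\mathsf T}y$ is nonnegative and nonzero. It is orthogonal to $\mathbf 1+x_k$, so whp
$$
0=w\cdot(\mathbf 1+x_k)\ge\eta\|w\|_1-o(d)\|w\| .\tag{10}
$$
It also satisfies $\Pi_kw=0$.

By Lemma 1, we may apply Lemma 3 to $B=\sqrt{N/k}\,\Pi_k$, with $\kappa=k$ and $h=\lfloor cd^2\rfloor$. Centering an $h$-sparse vector changes its norm only by a factor $1-o(1)$. We obtain $\|w\|_1\ge c'd\|w\|$, which contradicts Eq. (10).

### B. Fixed imbalance

We now prove Theorem 2. Fix $d$ and $y\in\mathbb R$, and put
$$
k=\lfloor2d^2\log N+2dy\sqrt{\log N}\rfloor,\qquad n=\lceil\log^{10}N\rceil .
$$
We must show that $N-1-k$ is feasible with probability tending to $\int_{-\infty}^yDz$. In this subsection, $\approx$ denotes equality up to a factor $1+O(1/\log N)$.

Expose the first $N-1-n$ rows. Whp $\mathcal G_n$ and the conclusion of Lemma 4 hold, and $R=\|x_n\|$ satisfies $R^2\approx d^2N/n$. By Lemma 2 we also have $\max_j|x_n(j)|\le\log^{-2}N$ whp. Let the columns of $U$ be an orthonormal basis of $E_n$ together with $x_n/R$. Each row of $U$ has squared norm $O(n/N)$.

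We use Yurinskii's coupling [15, Chapter 10]. Consider a sum of independent centered vectors in $\mathbb R^q$ whose third absolute moments add up to $M$. It can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\gamma$ with probability at most $CH(1+|\log H|/q)$, where $H=Mq/\gamma^3$.

For $U^{\mathsf T}\phi$ we have $M=O(n^{3/2}/\sqrt N)$, and we take $\gamma=N^{-1/8}$. In Eq. (5) we also have $\mathbb E\|U^{\mathsf T}r\|^2=O(n/\sqrt N)$. Hence whp all the remaining $n-k$ vectors $U^{\mathsf T}s^l$ lie within $O(N^{-1/8})$ of independent standard Gaussian vectors. Since $d/R=O(\sqrt{n/N})$, the remaining equations for $z\in E_n$ take the form
$$
(G+O(N^{-1/9}))\,z=-R\,(g+O(N^{-1/9})).\tag{11}
$$
Here $G$ is an $(n-k)\times n$ standard Gaussian matrix, $g$ is an independent standard Gaussian vector, and the errors are measured in norm.

The shortest solution $z^\circ$ of $Gz=-Rg$ satisfies
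$$
\|z^\circ\|^2=R^2g^{\mathsf T}(GG^{\mathsf T})^{-1}g=\frac{R^2\|g\|^2}{\chi^2}\approx\frac{d^2N}{\chi^2}\quad\text{whp}.\tag{12}
$$
By the usual Wishart identity, $\chi^2$ is a chi-square variable with $k+1$ degrees of freedom. By rotation invariance, the direction of $z^\circ$ is uniform, and the solutions span a uniformly distributed subspace $V\subset E_n$ of dimension $k+1$.

Whp $\|z^\circ\|\ge R$ and the least singular value of $G$ exceeds $1/n$. Then each solution $z$ of either the Gaussian system or Eq. (11) lies within $O(N^{-1/10}\|z\|)$ of a solution of the other.

*Existence.* A coordinate of a uniform unit vector in $\mathbb R^n$ exceeds $u$ with probability at most $e^{-nu^2/2}$. A union bound shows that whp all entries of $z^\circ/\|z^\circ\|$ exceed $-t_+/\sqrt N$, where $t_+^2=2\log N+2\log\log N$. Every $h\in E_n$ has entries at most $\sqrt{2n/N}\,\|h\|$ in modulus, so passing to a nearby solution of Eq. (11) has a negligible effect. By Eq. (12), the resulting vector $\mathbf 1+x_n+z$ is positive whenever
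$$\chi^2\ge2d^2\log N+C\log\log N .$$

*Nonexistence.* Put $\eta=1/\log N$. The unit sphere of $V$ has an $\eta$-net of at most $(3/\eta)^{k+1}$ points, each uniformly distributed on the sphere of $E_n$. Since $\mathcal T$ has measure at least $1/N$, each point is farther than $\eta$ from $\mathcal T$ with probability at most $Ce^{-c\eta^2n}$. Thus whp every solution of Eq. (11) has its direction within $3\eta$ of $\mathcal T$. By Lemma 4 and Eq. (12), it has an entry below
$$-(1-O(1/\log N))\,dt/\chi,\qquad t^2=2\log N-O(\log\log N).$$
So no positive instance exists when $\chi^2\le2d^2\log N-C\log\log N$.

Finally, $(\chi^2-2d^2\log N)/(2d\sqrt{\log N})$ converges to a Gaussian variable of mean $y$ and variance one. This proves Theorem 2. ∎

### C. Proof of Theorem 1(a)

For $k=\lfloor2(1-\varepsilon)d^2L\rfloor$, the two inequalities in Eq. (9), taken with $\varepsilon/4$, are incompatible. Hence $N-1-k$ is infeasible whp.

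For $k=\lceil2(1+\varepsilon)d^2L\rceil$, pass to a subsequence on which $d$ is constant or tends to infinity. The two preceding subsections show that $N-1-k$ is feasible whp. On that event, every instance at capacity makes the first $N-1-k$ partitions perfect, so it obeys Eq. (9). Letting $\varepsilon\to0$ proves both assertions. ∎

## V. Unbalanced partitions

### A. Imbalance of order $\sqrt N$

Let $d/\sqrt N\to\delta$ and $P/N\to\alpha\in(0,1)$. Multiply the rows of $S$ by independent fair signs, which does not affect feasibility. Equation (5) becomes
$$
S=\Psi T+\mathcal R,\qquad Ta=(a-\bar a\mathbf 1,\ d\bar a),\tag{13}
$$
where $\Psi$ is a $P\times(N+1)$ matrix of independent fair signs.

Given the row sums $\sigma$, the rows $r$ of $\mathcal R$ are independent, and whp they all obey the bound $\|r\|^2\le\sqrt N\log N$. By exchangeability, $\|\mathbb Err^{\mathsf T}\|=O(\log N/\sqrt N)$. The matrix Chernoff inequality [16] gives $\|\mathcal R\|^2=O(\sqrt N\log^2N)=o(N)$ whp. Also
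$$
\|Ta\|^2=\|a-\bar a\mathbf 1\|^2+(\delta^2+o(1))N\bar a^2 .\tag{14}
$$

For a closed subset $\Omega$ of the unit sphere of $\mathbb R^{N+1}$, let $\mathfrak d(\Omega)=\mathbb E(\max_{u\in\Omega}g\cdot u)_+^2$, with $g$ standard Gaussian. Suppose $\mathfrak d(\Omega)\ge cN$. Theorem I of [8] states that $\ker\Psi$ misses $\Omega$ whp if $P\ge(1+\varepsilon)\mathfrak d(\Omega)$. It also states that $\ker\Psi$ meets $\Omega$ whp if $\Omega$ is spherically convex and $P\le(1-\varepsilon)\mathfrak d(\Omega)$.

Take $\Omega=\{Ta/\|Ta\|:a\ge0,\ a\ne0\}$. Let $g'$ consist of the first $N$ entries of $g$, and put $a^*=(g'-\Delta\mathbf 1)_+$, with $\Delta$ from Eq. (1). The mean of $a^*$ tends to $\psi(\Delta)$, and $(\delta^2-1)\psi(\Delta)=\Delta$. Thus, whp and uniformly over $a\ge0$,
$$
g\cdot Ta=g'\cdot a+o(N)\bar a\le a^*\cdot a+\Delta N\bar a+o(N)\bar a=Ta^*\cdot Ta+o(N)\bar a ,
$$
with equality at $a=a^*$. We have $\sqrt N\bar a=O(\|Ta\|)$, and $\|Ta^*\|^2/N\to\int Dz\,z(z-\Delta)_+=\alpha(\delta)$. It follows that $\mathfrak d(\Omega)/N\to\alpha(\delta)$.

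Suppose $\alpha>\alpha(\delta)$. A positive solution of $Sa=0$ gives $u\in\Omega$ with $\|\Psi u\|=o(\sqrt N)$. The least singular value of $\Psi$ is at least $c\sqrt N$ whp [17], so $u$ is within $o(1)$ of $\ker\Psi$. Replacing $\Omega$ by its $\eta$-neighborhood increases $\mathfrak d$ by $O(\eta N)$. For small $\eta$, the theorem of [8] rules this out.

Suppose $\alpha<\alpha(\delta)$, and choose $\eta>0$ with $\alpha<\alpha((1+\eta)\delta)$. Consider the convex cone
$$\{b+\eta\bar b\mathbf 1:\ b\ge0,\ \|b\|\le K\sqrt N\,\bar b\}.$$
For large $K$ the preceding computation applies to its image under $T$, with $(1+\eta)\delta$ in place of $\delta$. So whp there is a vector $a$ with $\Psi Ta=0$, all $a_j\ge\eta$, and $\|a\|=O(\sqrt N)$. It satisfies $\|Sa\|=o(N)$.

If $w=S^{\mathsf T}y$ were nonnegative and nonzero, then
$$\eta\|w\|_1\le y\cdot Sa=o(N)\|y\|.$$
On the other hand, $w=\Phi^{\mathsf T}y+\gamma\mathbf 1+\mathcal R^{\mathsf T}y$ for some scalar $\gamma$, where $\Phi$ consists of the first $N$ columns of $\Psi$. An $N\times q$ matrix $F$ of independent fair signs, with $q/N$ bounded below $1$, satisfies $\|Fu\|_1\ge cN\|u\|$ for all $u$ whp [18]. Apply this to $(\Phi^{\mathsf T},\mathbf 1)$ with its rows multiplied by fair signs. We get $\|w\|_1\ge c'N\|y\|$, a contradiction. This proves part (b). ∎

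In the model of [1], flip each entry $-1$ of a fair sign matrix with probability $m/\sqrt N$. This gives Eq. (13) with $Ta=(a,m\sqrt N\bar a)$. The remainder has independent, centered, bounded entries of variance $O(N^{-1/2})$, so its expected norm is $O(N^{3/8})$ [19]. Equation (14) holds with $\delta^2=1+m^2$. The same proof therefore establishes $\alpha_c(m)=\alpha(\sqrt{1+m^2})$.

### B. Large imbalance

Put $\mu=d/N$ and $\lambda=\operatorname{artanh}\mu$. Under the assumptions of part (c), $I\asymp\mu^2$, $\lambda\asymp\mu$ and $e^L=N\mu^2\to\infty$. A vector $u$ of $P$ independent signs of mean $\mu$ has density
$$
\exp\Big(-PI+\lambda\sum_lu_l\Big)\tag{15}
$$
with respect to fair signs.

Let $P=\lfloor(1-\varepsilon)L/I\rfloor$. For fair signs and $y\ne0$, the event $\{y\cdot u<0,\ \sum_lu_l\ge-3\sqrt P\}$ has probability at least $\frac14-\frac19$. By Eq. (15), each open half-space through the origin has probability at least $q=e^{-(1-\varepsilon/2)L}$ under the biased law.

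Take $N'=\lfloor N/2\rfloor$ independent biased vectors. By the $\varepsilon$-net theorem [20], they miss some such half-space with probability at most $2(2eN'/P)^P2^{-qN'/2}$. This is at most $e^{-KP}$ for every fixed $K$ and large $N$, because $\log(N/P)=O(L)$ and $qN\gg PL$.

The first $N'$ entries of a row of $S$ have density at most $C$ with respect to independent signs of mean $\mu$. Indeed, this density is a ratio of two binomial probabilities, with numerator $O(N^{-1/2})$ and denominator of order $N^{-1/2}$. So the first $N'$ columns of $S$ miss a half-space with probability at most $C^Pe^{-KP}$. Whp no $y\ne0$ has $S^{\mathsf T}y\ge0$, and $P$ is feasible.

Now let $P=\lceil(1+\varepsilon)L/I\rceil$ and $b_j=(P\mu)^{-1}\sum_ls_j^l$. The entries of one column are independent, so Eq. (15) gives $\mathbb Ee^{-\lambda P\mu b_j}=e^{-PI}$. Since $\lambda P\mu\asymp L$, for a small fixed $\eta$ we have
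$$\mathbb E(\eta-b_j)_+^2\le e^{-(1+\varepsilon/2)L}.$$
Thus $\sum_j(\eta-b_j)_+^2=o(\mu^{-2})$ whp. A positive solution has $a\cdot b=0$, and hence $\|a\|_1=o(1/\mu)\|a\|$.

This is impossible if $\mu$ stays bounded below, so we may assume $\mu\to0$. Apply Lemma 3 to the matrix with rows $(s^{2i}-s^{2i-1})/\sqrt P$, taking $\kappa=P$ and $h=\lfloor c/\mu^2\rfloor$. Its hypothesis follows from Eq. (3) and Bernstein's inequality. It gives $\|a\|_1\ge c'\|a\|/\mu$, a contradiction. This proves part (c). ∎

## VI. Conclusion

The value $1/2$ found in [1] belongs to partitions whose imbalance is about $\sqrt N$. It is the fixed point of the symmetry (2), under which dividing the imbalance by a factor increases the capacity by as much as multiplying it by that factor decreases it. The half of the curve that corresponds to imaginary $m$ describes partitions more balanced than coin tossing produces. It remains accurate down to $d=1$, where the kernel at capacity has logarithmic dimension.

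The instances at capacity also change character. The replica calculation of [1] for $m=0$ gives $Q=\pi$, with half of the entries vanishing. For $d=o(\sqrt N)$, Theorem 1(a) shows instead that $Q\to1$. Almost all entries are then close to their mean, and the capacity is set by the extreme lower tail of a nearly constant instance.

We have identified the fluctuations of $P_c$ only for fixed $d$. Their law for growing $d$, and the capacity when $d/N\to1$, are not determined here.
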